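\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Convergence of Neural Network Policies\\
for Risk--Reward Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

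\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency theorem of Chen and Dang for
neural network policies in constrained multi-period risk--reward control.
Lusin's theorem is applied to the distribution of the states visited by a
target policy. Outside an event of small probability, the approximating
trajectories then converge path by path. The argument applies to every
Borel policy, so two hypotheses of the original theorem can be dropped: the
existence of an optimal policy and its almost-sure continuity. The theorem
also assumes a uniform law of large numbers. We show by example that it is
false without this hypothesis, and we prove the uniform law for
semialgebraic problem data and for bounded network weights.
\end{abstract}

\noindent\textbf{Keywords.}
neural networks, feedback policies, risk--reward optimization, Lusin's
theorem, consistency

\medskip
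\noindent\textbf{MSC2020.} 93E20, 68T07, 90C15, 28A20

\section{Introduction}
\label{sec:intro}

In many stochastic control problems, a decision maker acts at finitely many
dates, under constraints, and balances reward against risk. A retiree who
chooses a withdrawal and a portfolio each year is a typical example. One way
to solve such problems is to represent the feedback policy by neural networks
(NNs) and to maximize a sample average of the objective
\cite{HanE,Buehler}.

Convergence of this method is well understood for continuous policies.
Van Staden, Forsyth and Li \cite{vSFL} treat portfolio problems with a
continuous optimal control. Reppen and Soner \cite{RS} show, by pathwise and
dominated convergence, that NNs approach the best value among continuous
feedback maps. He, Filipovi\'c and Gonon \cite{HFG} obtain rates for random
feature networks relative to a regular benchmark policy. For measurable
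policies, Bokanowski, Chassagneux, Scaratti and Warin \cite{BCSW} use
Lipschitz approximation and a Gronwall estimate. They work with discretized
diffusions that have Lipschitz coefficients and additive costs.

Chen and Dang \cite[Theorem~4.8]{CD} prove consistency for merely continuous
dynamics and a general risk--reward objective. The difficulty is that a
network is evaluated along its own trajectory, which differs from that of the
policy it approximates. They handle this by assuming that an optimal policy
exists and almost surely avoids its own discontinuities. They approximate each
of the two actions in probability, with separate arguments for boundary
values. They then carry the approximation through the recursion with the
Portmanteau and extended continuous mapping theorems.

The discontinuities need not be examined at all. By Lusin's theorem, a Borel
policy equals a continuous function outside a set that its trajectory rarely
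visits. Networks built from that continuous function converge at moving inputs,
and this suffices on every path that avoids the set. The ingredients are
familiar. Lusin's theorem is a standard way to obtain continuous near-optimal
policies \cite{SYL,PY}, and the pathwise limit is as in \cite{RS}. Measuring
the exceptional set along the target trajectory alone also appears in
\cite[Lemma~4.3]{BCSW}.

This note makes three contributions.
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item We prove \cite[Theorem~4.8]{CD} from two short lemmas, which take the
place of results 3.2--3.5 and 4.1--4.4 of that paper. Apart from bounded
convergence, we use only Lusin's theorem and uniform approximation of
continuous functions by networks. One formula handles both action constraints,
boundary values included. No weak convergence argument or stability estimate
is needed.

\item The proof uses neither the existence of an optimizer nor any continuity
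of it. These are conditions (R3) and (R4) of \cite{CD}.

\item The statement of \cite[Theorem~4.8]{CD} includes a uniform law of large
numbers as a hypothesis, and so does ours. Section~\ref{sec:ulln}, which the
main proof does not use, shows that this hypothesis cannot be deleted and
verifies it in two general cases.
\end{itemize}

\section{Problem formulation}
\label{sec:formulation}

We recall the model of \cite{CD} in lighter notation.

\subsection{Admissible controls and dynamics}

Fix dates $0=t_0<\dots<t_M=T$, an initial state $w_0\in\R$, and constants
$q_{\min}\le q_{\max}$. The input $Y=(Y_1,\dots,Y_M)$ consists of random
vectors in $\R^{d_a}$ with an arbitrary joint law. Put
\[
r(w):=\max\{\min(q_{\max},w)-q_{\min},\,0\},
\qquad
\Delta_N:=\Big\{z\in[0,1]^N:\ \sum_{i=1}^N z_i=1\Big\}.
\]
The class $\cG$ of admissible policies consists of the pairs $\cP=(q,p)$ of
Borel maps on $[0,T]\times\R$ with
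\[
q_{\min}\le q(t,w)\le q_{\min}+r(w),\qquad p(t,w)\in\Delta_{d_a}.
\]
Given Borel update maps $U_q$ and $U_p$, a policy generates states by
$W_0^-=w_0$ and
\begin{equation}
\label{eq:recursion}
\begin{aligned}
W_m^+&=U_q\big(t_m,W_m^-,q(t_m,W_m^-)\big), && 0\le m\le M,\\
W_{m+1}^-&=U_p\big(t_m,W_m^+,p(t_m,W_m^+),Y_{m+1}\big), && 0\le m<M.
\end{aligned}
\end{equation}

\subsection{Risk--reward objective}

The performance vector $S(\cP,Y)\in\R^d$ lists a fixed selection of the states
and actions in \eqref{eq:recursion}.\footnote{Section~\ref{sec:convergence}
applies unchanged to any continuous function of these variables. Footnote~2 of
\cite{CD} mentions measurable functions, but the proof there uses a selection
of variables, and measurability alone is not enough. For instance, if
$d_a\ge2$ and the reward is the indicator that the first allocation is a vertex
of the simplex, then the optimal value is $1$ while every softmax policy earns
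$0$.}
Let $\Psi:\R^d\to\R^{d_\Psi}$ be a moment map, and let $\Xi\subset\R$ be the
range of an auxiliary variable. A reward $\mathcal R$, a risk term $\mathcal L$
and a weight $\gamma>0$ give the criterion
$\cH(\xi,s,\bar s)=\mathcal R(s)+\gamma\mathcal L(\xi,s,\bar s)$. The objective
and the optimal value are
\[
J(\xi,\cP):=\E\Big[\cH\big(\xi,\,S(\cP,Y),\,\E[\Psi(S(\cP,Y))]\big)\Big],
\qquad
V:=\sup_{\xi\in\Xi,\ \cP\in\cG}J(\xi,\cP).
\]

\subsection{Standing assumptions}

We keep the labels of \cite[Assumption~2.1]{CD}.

\begin{assumption}[Regularity]
\label{ass:main}
\leavevmode
\begin{itemize}[leftmargin=3em,itemsep=1pt,topsep=2pt]
\item[(R1)] There is a compact interval $I$ such that, for each $\cP\in\cG$,
all states $W_m^\pm$ lie in $I$ a.s.
\item[(R2)] With $D:=[0,T]\times I$, the map $U_q$ is continuous on
$D\times[q_{\min},q_{\max}]$, and $U_p$ is continuous on
$D\times\Delta_{d_a}\times\R^{d_a}$.
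\item[(R5)] The map $\Psi$ is continuous on a compact set $\cZ$, and
$S(\cP,Y)\in\cZ$ a.s.\ for each $\cP\in\cG$.
\item[(R6)] The set $\Xi$ is compact and nonempty.
\item[(R7)] The function $\cH$ is continuous on $\Xi\times\cZ\times\bar\cZ$,
where $\bar\cZ:=\conv\Psi(\cZ)$.
\end{itemize}
\end{assumption}

\subsection{Discussion of Assumption~\ref{ass:main}}

The set $\bar\cZ$ is compact and convex, so it contains the mean of every
$\Psi(\cZ)$-valued random vector. Thus $\cH$ is evaluated only on a compact set
where it is continuous and bounded.

Chen and Dang impose two further conditions. Their (R3) requires that $V$ be
attained. Their (R4) requires that, at each date, the optimal feedback maps be
a.s.\ continuous in $w$ at the optimal state. We assume neither.

\section{A neural network approach}
\label{sec:NN}

\subsection{Preliminaries}

Let $\sigma(z)=1/(1+e^{-z})$ and fix a depth $L\ge1$. A \emph{network} is a
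fully connected feedforward map $\R^2\to\R^N$ with $L$ hidden layers of equal
width, activation $\sigma$, and an affine output layer. Adding nodes with zero
weights increases the width without changing the map. Scalar operations and
inequalities on vectors are understood coordinatewise, and
$\softmax(z):=e^z/\sum_i e^{z_i}$.

We use two classical theorems. Their vector forms follow from the scalar ones.

\begin{theorem}
\label{thm:classical}
Let $D\subset\R^2$ be compact and let $\varepsilon>0$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item (Lusin \cite[Theorems~2.18 and~2.24]{Rudin}.) For every finite Borel
measure $\mu$ on $D$ and every Borel map $f:D\to\R^N$, there is a continuous
$g:D\to\R^N$ with $\mu(\{g\ne f\})<\varepsilon$.
\item (Universal approximation \cite{Cybenko,HSW}.) For every continuous
$h:D\to\R^N$, there is a network $F$ with $|F-h|\le\varepsilon$ on $D$.
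\end{enumerate}
\end{theorem}

Part (b) is usually stated for $L=1$. For larger $L$, let each of the first
$L-1$ layers apply $\sigma$ to the two coordinates. This maps $D$
homeomorphically onto a compact set, on which the case $L=1$ applies.

\subsection{Approximation at moving inputs}

\begin{lemma}
\label{lem:moving}
Let $\mu$ be a finite Borel measure on $D$, let $f:D\to\Delta_N$ be Borel, and
let $\varepsilon>0$. There are a Borel set $B\subset D$ with
$\mu(B)<\varepsilon$ and networks $F_1,F_2,\dots$ such that
\[
\softmax(F_j(x_j))\to f(x)
\qquad\text{whenever } x_j\to x \text{ in } D \text{ and } x\notin B.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moving}]
Take $g$ from Theorem~\ref{thm:classical}(a) and set $B:=\{g\ne f\}$. By
Theorem~\ref{thm:classical}(b), choose $F_j$ within $1/j$ of the continuous
function $\log(|g|+1/j)$. Then
\[
e^{-1/j}\,(|g|+1/j)\ \le\ e^{F_j}\ \le\ e^{1/j}\,(|g|+1/j)
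\qquad\text{on } D.
\]
If $x_j\to x\notin B$, it follows that $e^{F_j(x_j)}\to|g(x)|=f(x)$. The
coordinates of $f(x)$ sum to $1$, so dividing $e^{F_j(x_j)}$ by the sum of its
coordinates leaves the limit unchanged.
\end{proof}

\subsection{NN-parametrized and empirical objectives}

As in \cite{CD}, an \emph{NN policy} is a pair
\[
q(t,w)=q_{\min}+r(w)\,\sigma(F^q(t,w)),
\qquad
p(t,w)=\softmax(F^p(t,w)),
\]
where $F^q$ and $F^p$ are networks with values in $\R$ and $\R^{d_a}$. Fix
widths $\nu^{(1)}<\nu^{(2)}<\cdots$, and let $\widehat\cG_n$ be the set of NN
policies of width $\nu^{(n)}$, with no restriction on weights or biases. Then
$\widehat\cG_n\subset\widehat\cG_{n+1}\subset\cG$, and every NN policy lies in
some $\widehat\cG_n$.

Given independent copies $Y^{(1)},\dots,Y^{(K)}$ of $Y$, write
$S^{(k)}=S(\cP,Y^{(k)})$ and
\[
\widehat J_K(\xi,\cP):=\frac1K\sum_{k=1}^K
\cH\Big(\xi,\,S^{(k)},\,\frac1K\sum_{l=1}^K\Psi(S^{(l)})\Big).
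\]
The NN value and the empirical NN value are
\[
V_n:=\sup_{\Xi\times\widehat\cG_n}J,
\qquad
\widehat V_{n,K}:=\sup_{\Xi\times\widehat\cG_n}\widehat J_K .
\]

\section{Convergence analysis}
\label{sec:convergence}

We first approximate the performance vector of an arbitrary policy, and then
pass to values.

\subsection{Convergence of the performance vector}

\begin{lemma}
\label{lem:performance}
Under Assumption~\ref{ass:main}, for every $\cP\in\cG$ there are NN policies
$\cP'$ that make $\E\|S(\cP',Y)-S(\cP,Y)\|$ arbitrarily small.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:performance}]
Let $W_m^\pm$ be the states under $\cP=(q,p)$, and let $\mu$ be the sum of the
laws of the $2M+2$ points $(t_m,W_m^\pm)$. By (R1), $\mu$ is a finite measure on
$D$. Write $q(t,w)=q_{\min}+r(w)u(t,w)$ with $u$ Borel and $0\le u\le1$, taking
$u=0$ where $r=0$.

Fix $\varepsilon>0$ and apply Lemma~\ref{lem:moving} to $(u,1-u)$ and to $p$.
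Let $B$ be the union of the two exceptional sets. The first coordinate of
$\softmax(z_1,z_2)$ is $\sigma(z_1-z_2)$, and the difference of two outputs of a
network is again a network. Since $r$ is continuous, we obtain NN policies
$\cP_j=(q_j,p_j)$ with
\begin{equation}
\label{eq:moving}
\cP_j(x_j)\to\cP(x)
\qquad\text{whenever } x_j\to x \text{ in } D \text{ and } x\notin B.
\end{equation}
Discard a null set so that the inclusions in (R1) and (R5) hold for $\cP$ and
all $\cP_j$.

Let $A$ be the event that some point $(t_m,W_m^\pm)$ lies in $B$. Then
$\Prob(A)\le\mu(B)<2\varepsilon$. Fix an outcome outside $A$ and follow
\eqref{eq:recursion} one update at a time. All policies start at $w_0$. If the
current state under $\cP_j$ converges to the one under $\cP$, then so does the
action, by \eqref{eq:moving}, and hence so does the next state, by (R2). By
induction, $S(\cP_j,Y)\to S(\cP,Y)$ outside $A$. Both vectors lie in $\cZ$, so
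bounded convergence gives
\[
\limsup_{j\to\infty}\E\|S(\cP_j,Y)-S(\cP,Y)\|\le2\varepsilon\diam\cZ .
\]
Since $\varepsilon$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Convergence of the value function}

Part (b) below is \cite[Theorem~4.8]{CD}, without conditions (R3) and (R4).
Condition \eqref{eq:U} is the uniform law assumed in the statement of that
theorem.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item The values $V_n$ increase to $V$ as $n\to\infty$.
\item Suppose also that, for each fixed $n$,
\begin{equation}
\label{eq:U}
\mathcal E_{n,K}:=\sup_{\Xi\times\widehat\cG_n}\big|\widehat J_K-J\big|
\ \xrightarrow{\ P\ }\ 0
\qquad\text{as } K\to\infty.
\tag{U}
\end{equation}
Then for all $\varepsilon,\delta>0$ there is an $\bar n$ with the following
property. For each $n\ge\bar n$ there is a $K_0(n)$ such that
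\[
\Prob\big(|\widehat V_{n,K}-V|>\varepsilon\big)<\delta
\qquad\text{for all } K\ge K_0(n).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The classes are nested, so $V_n\le V_{n+1}\le V$. Fix $\xi\in\Xi$ and
$\cP\in\cG$. Lemma~\ref{lem:performance} gives NN policies $\cP_j$ with
$S(\cP_j,Y)\to S(\cP,Y)$ in $L^1$, and a.s.\ after passing to a subsequence.
Bounded convergence, applied first to $\Psi$ and then to $\cH$, yields
\[
J(\xi,\cP)=\lim_j J(\xi,\cP_j)\le\lim_n V_n .
\]
Taking the supremum over $\xi$ and $\cP$ gives $V\le\lim_nV_n$.

(b) The suprema of two functions differ by at most their uniform distance.
Hence
\[
|\widehat V_{n,K}-V|\le\mathcal E_{n,K}+(V-V_n).
\]
By (a), choose $\bar n$ so that $V-V_n\le\varepsilon/2$ for $n\ge\bar n$. By
\eqref{eq:U}, choose $K_0(n)$ so that
$\Prob(\mathcal E_{n,K}>\varepsilon/2)<\delta$ for $K\ge K_0(n)$.
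\end{proof}

\section{The uniform law of large numbers}
\label{sec:ulln}

The proof of the main theorem is complete. It remains to ask whether hypothesis
\eqref{eq:U} is redundant. Lemma~4.6 of \cite{CD} asserts that it follows from
(R1)--(R7), on the grounds that the function class is bounded and the
architecture is fixed. With unrestricted weights, these two facts are not
enough.

\subsection{A counterexample}

The construction adapts the classical fact that the functions
$x\mapsto\sign\sin(\tau x)$ have infinite Vapnik--Chervonenkis (VC) dimension
\cite{Vapnik}. The policy learns the future of each training path, as in the
overlearning effect of \cite{RS}. Here one node per layer suffices for every
sample size.

\begin{proposition}
\label{prop:example}
There is a problem satisfying all of (R1)--(R7), including (R3) and (R4), for
which $V=0$ and $\widehat V_{n,K}=1$ a.s.\ for all $n$ and $K$. In particular,
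both \eqref{eq:U} and consistency fail.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Take $M=d_a=2$, $t_m=m$ and $w_0=q_{\min}=q_{\max}=0$. Let
\[
U_q(t,w,q)=w,
\qquad
U_p(t,w,p,y)=p_1\sin(y_1/p_1)+(p_1-p_2)\,y_2,
\]
where the first term of $U_p$ is $0$ if $p_1=0$. Both maps are continuous. Let
$Y_1=(\alpha,0)$ and $Y_2=(0,\beta)$, where $\alpha$ is uniform on $(0,1)$ and
$\beta$ is an independent uniform sign. Take $S=W_2^+$, $\Xi=\{0\}$, $\Psi=0$
and $\cH(\xi,s,\bar s)=s$.

For any policy, with $a:=p_1(0,0)$,
\[
W_1^\pm=a\sin(\alpha/a),
\qquad
S=W_2^\pm=\big(2p_1(1,W_1^+)-1\big)\beta .
\]
So Assumption~\ref{ass:main} holds with $I=\cZ=[-1,1]$. By independence, every
policy has value $0$. Hence $V=0$ and a constant policy is optimal, which gives
(R3) and (R4).

Almost surely, the samples $\alpha^{(1)},\dots,\alpha^{(K)}$ are linearly
independent over $\mathbb Q$. Kronecker's theorem \cite[Chapter~XXIII]{HW} then
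says that the vectors $(\tau\alpha^{(k)})_{k\le K}$ with $\tau>1$ are dense
modulo $2\pi$. So there is an $a=1/\tau\in(0,1)$ with
$\sign\sin(\alpha^{(k)}/a)=\beta^{(k)}$ for all $k$. Let $\sigma_L$ be the
$L$-fold composition of $\sigma$, and consider the network of width one
\[
F^p(t,w)=\big(\sigma^{-1}(a)+c\,[\sigma_L(w)-\sigma_L(0)],\ 0\big).
\]
It gives $p_1(0,0)=a$ for every $c$. As $c\to\infty$, we have
$2p_1(1,w)-1\to\sign w$, so $S^{(k)}\to1$ for every $k$. Since $S\le1$ under
every policy, $\widehat V_{n,K}=1$.
\end{proof}

\subsection{Sufficient conditions}

A map is \emph{semialgebraic} if its graph is a finite Boolean combination of
sets defined by polynomial inequalities.

\begin{proposition}
\label{prop:ulln}
Under Assumption~\ref{ass:main}, condition \eqref{eq:U} and both conclusions of
Theorem~\ref{thm:main} hold in each of the following cases.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
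\item The weights are unrestricted, and $U_q$, $U_p$, $\Psi$ and $\cH$ agree
with semialgebraic maps on the sets named in Assumption~\ref{ass:main}.
\item The class $\widehat\cG_n$ is restricted to weights and biases in
$[-\rho_n,\rho_n]$, where $0<\rho_n\uparrow\infty$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:ulln}. The five risk criteria in
\cite[Section~2.4.2]{CD} and the update maps in \cite[Section~5.1]{CD} are all
semialgebraic. Case (i) uses the o-minimality argument of Macintyre and Sontag
\cite{MS}; see \cite{KCSKB,NWG} for recent versions.

\section{Conclusion and future work}

Lusin's theorem, applied along the target trajectory, reduces the approximation
of a Borel policy to a finite induction on convergent sequences. This proves the
theorem of Chen and Dang without any assumption about optimal policies. Its
uniform law hypothesis cannot be deleted, but it holds for semialgebraic data
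and for bounded weights. The proof gives no rate in the network width. A rate
would require quantitative control of the continuous function that Lusin's
theorem supplies.

\appendix
\section{Proof of Proposition~\ref{prop:ulln}}
\label{app:ulln}

In case (ii) the restricted classes are still nested, and their union still
contains every NN policy. The proof of Theorem~\ref{thm:main} therefore applies
in both cases, and we need only verify \eqref{eq:U}. Fix $n$. Let $\Theta$ be
the vector of weights and biases, and write $S(\Theta,y)$ for the performance
vector on the input path $y$.

\medskip
\noindent\emph{Step 1: Continuity in the parameters.}
Let $\cY$ be the Borel set of paths $y$ such that, for every rational $\Theta$,
all states lie in $I$ and $S(\Theta,y)\in\cZ$. By (R1) and (R5),
$\Prob(Y\in\cY)=1$.

For $y\in\cY$, every state is a continuous $I$-valued function of $\Theta$.
This is true of $w_0$. If it is true of one state, then the next action and, by
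(R2), the next state are continuous in $\Theta$. That state lies in the closed
set $I$ for rational $\Theta$, hence for all $\Theta$. It follows that
$S(\cdot,y)$ is continuous, and it is $\cZ$-valued by the same density argument.
In particular, the suprema defining $\widehat V_{n,K}$ and $\mathcal E_{n,K}$
a.s.\ equal suprema over a fixed countable set, so they are measurable. This
step uses only Assumption~\ref{ass:main}.

\medskip
\noindent\emph{Step 2: Reduction to sample means.}
Let $\Lambda$ be the set of triples $\lambda=(\Theta,\xi,\bar s)$ with $\Theta$
an allowed parameter vector, $\xi\in\Xi$ and $\bar s\in\bar\cZ$. For $y\in\cY$,
put
\[
\varphi_\lambda(y):=\big(\cH(\xi,S(\Theta,y),\bar s),\ \Psi(S(\Theta,y))\big).
\]
This function is bounded, Borel in $y$ and continuous in $\lambda$. With the
Euclidean norm, define
\[
e_K:=\sup_{\lambda\in\Lambda}
\Big\|\frac1K\sum_{k=1}^K\varphi_\lambda(Y^{(k)})-\E[\varphi_\lambda(Y)]\Big\|.
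\]
Let $\omega$ be the modulus of continuity of $\cH$ on
$\Xi\times\cZ\times\bar\cZ$. Replacing the empirical moment in $\widehat J_K$ by
the true moment changes $\widehat J_K$ by at most $\omega(e_K)$, and the result
is within $e_K$ of $J$. Thus $\mathcal E_{n,K}\le\omega(e_K)+e_K$. It suffices
to show that each coordinate of $(\varphi_\lambda)_{\lambda\in\Lambda}$ is a
Glivenko--Cantelli class, meaning that its sample means converge a.s.\ to their
expectations, uniformly in $\lambda$.

\medskip
\noindent\emph{Step 3: Case (i).}
We use three published results.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item The real field with exponentiation, $\R_{\exp}$, is o-minimal
\cite{Wilkie}.
\item In an o-minimal structure, every definable family of sets has finite VC
dimension \cite[Chapter~5]{vdD}.
\item A uniformly bounded class of measurable functions is Glivenko--Cantelli if
its subgraphs have finite VC dimension and every member is a pointwise limit of
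a sequence from one countable subclass
\cite[Example~2.3.4, Theorems~2.4.3 and~2.6.7]{vdVW}.
\end{itemize}
By Step~1, the map $(\lambda,y)\mapsto\varphi_\lambda(y)$ agrees on
$\Lambda\times\cY$ with a finite composition of semialgebraic maps and
exponentials. This composition is definable in $\R_{\exp}$, so the subgraphs of
each coordinate, indexed by $\lambda$, have finite VC dimension. Restriction to
$\Lambda$ and $\cY$ cannot increase that dimension. By continuity in $\lambda$,
a countable dense subset of $\Lambda$ supplies the countable subclass.

\medskip
\noindent\emph{Step 4: Case (ii).}
Now $\Lambda$ is compact. A uniformly bounded family of measurable functions
that depends continuously, at each point, on a parameter in a compact Euclidean
set is Glivenko--Cantelli \cite[Theorem~2]{Jennrich}. By Step~2, this applies to
each coordinate of $\varphi_\lambda$. \qed

\begin{thebibliography}{99}
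\small

\bibitem{BCSW}
O.~Bokanowski, J.-F.~Chassagneux, M.~Scaratti, and X.~Warin.
Neural feedback approximation for stochastic control with degenerate
diffusions: error estimates and numerical analysis.
arXiv:2607.10254, 2026.

\bibitem{Buehler}
H.~Buehler, L.~Gonon, J.~Teichmann, and B.~Wood.
Deep hedging. \emph{Quantitative Finance}, 19:1271--1291, 2019.

\bibitem{CD}
C.~Chen and D.-M.~Dang.
Convergence of neural network policies for risk--reward optimization.
arXiv:2603.06563, 2026.

\bibitem{Cybenko}
G.~Cybenko.
Approximation by superpositions of a sigmoidal function.
\emph{Mathematics of Control, Signals and Systems}, 2:303--314, 1989.

\bibitem{HanE}
J.~Han and W.~E.
Deep learning approximation for stochastic control problems.
arXiv:1611.07422, 2016.

\bibitem{HW}
G.~H.~Hardy and E.~M.~Wright.
\emph{An Introduction to the Theory of Numbers}.
Oxford University Press, 5th edition, 1979.

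\bibitem{HFG}
G.~He, D.~Filipovi\'c, and L.~Gonon.
Random feature neural networks for stochastic optimal control.
arXiv:2611.30804, 2026.

\bibitem{HSW}
K.~Hornik, M.~Stinchcombe, and H.~White.
Multilayer feedforward networks are universal approximators.
\emph{Neural Networks}, 2:359--366, 1989.

\bibitem{Jennrich}
R.~I.~Jennrich.
Asymptotic properties of non-linear least squares estimators.
\emph{Annals of Mathematical Statistics}, 40:633--643, 1969.

\bibitem{KCSKB}
A.~Kratsios, G.~Cousins, H.~S\'aez de Oc\'ariz Borde, B.~J.~Kim, and
S.~Brugiapaglia.
Every feedforward neural network definable in an o-minimal structure has finite
sample complexity. arXiv:2605.07097, 2026.

\bibitem{MS}
A.~Macintyre and E.~D.~Sontag.
Finiteness results for sigmoidal ``neural'' networks.
In \emph{Proceedings of the 25th ACM Symposium on Theory of Computing},
pages 325--334, 1993.

\bibitem{NWG}
H.~D.~Nguyen, J.~Westerhout, and X.~Guo.
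On rates of convergence for sample average approximations without smoothness.
arXiv:2604.25153, 2026.

\bibitem{PY}
S.~Pradhan and S.~Y\"uksel.
Near optimality of Lipschitz and smooth policies in controlled diffusions.
arXiv:2405.16223, 2024.

\bibitem{RS}
A.~M.~Reppen and H.~M.~Soner.
Deep empirical risk minimization in finance: looking into the future.
\emph{Mathematical Finance}, 33:116--145, 2023.

\bibitem{Rudin}
W.~Rudin.
\emph{Real and Complex Analysis}. McGraw--Hill, 3rd edition, 1987.

\bibitem{SYL}
N.~Saldi, S.~Y\"uksel, and T.~Linder.
Finite model approximations and asymptotic optimality of quantized policies in
decentralized stochastic control. arXiv:1511.04657, 2015.

\bibitem{vdD}
L.~van den Dries.
\emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

\bibitem{vdVW}
A.~W.~van der Vaart and J.~A.~Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.

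\bibitem{vSFL}
P.~M.~van Staden, P.~A.~Forsyth, and Y.~Li.
A global-in-time neural network approach to dynamic portfolio optimization.
\emph{Applied Mathematical Finance}, 31, 2024.

\bibitem{Vapnik}
V.~N.~Vapnik.
\emph{The Nature of Statistical Learning Theory}. Springer, 1995.

\bibitem{Wilkie}
A.~J.~Wilkie.
Model completeness results for expansions of the ordered field of real numbers
by restricted Pfaffian functions and the exponential function.
\emph{Journal of the American Mathematical Society}, 9:1051--1094, 1996.

\end{thebibliography}
\end{document}
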